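\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}
\title{Beyond the grid rate: the minimax order of Monte Carlo error for sup-norm Lipschitz integrands at every sample size and dimension}
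\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized sampling along a Hilbert curve integrates Lipschitz functions on $[0,1]^d$ with mean squared error $O(n^{-1-2/d})$. That rate is optimal for fixed $d$, but it gains at most a constant over plain Monte Carlo while $n\le2^d$. We find the order of the minimax mean squared error, over all adaptive randomized rules using $n$ function values, for all $n\ge2$ and $d\ge1$ at once. Let $k=\min(d,\log_2n)$. For functions that are $1$-Lipschitz in the sup norm it is $k^{-2}n^{-1-2/d}$, up to absolute constants. For functions bounded by $1$ whose variations in the $d$ coordinate directions sum to at most $P\ge2$, it is $n^{-1}\min(1,Pk^{-1}n^{-1/d})$. In particular, sup-norm Lipschitz functions can be integrated with mean squared error $O(n^{-1}(\log n)^{-2})$ uniformly in the dimension, which no linear rule can do. For the $\ell_p$ norm the factor $k^{-2}$ becomes $k^{-2+2/p}$. This holds for all $n$ when $p>2$, with constants depending on $p$, and for $n\ge2^d$ when $p\le2$. The optimal rules are unbiased. For $d\le n^2/36$ they use only extensible Hilbert points and a fitted control variate. We count function values only, and the fit is not computationally efficient in general.
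\end{abstract}

\section{Introduction}

An extensible grid is the image of a van der Corput sequence under Hilbert's space-filling curve. \cite{heowen} introduced these points in order to obtain the accuracy of a grid of $m^d$ points at arbitrary sample sizes $n$. After scrambling, and for $d\ge3$, they give a mean squared error of $O(n^{-1-2/d})$ for Lipschitz integrands and $O(n^{-1-1/d})$ for certain discontinuous ones. The first rate is also that of the stratified rule of \cite{haber}, and by \cite{bakhvalov} no method has a better one when $d$ is fixed. He and Owen conclude that the advantage over Monte Carlo fades as the dimension grows.

Optimality for fixed $d$ does not show that it has to fade. Extensible grids are most needed when $n<2^d$, so that no ordinary grid exists. In that range $n^{-2/d}$ lies between $1/4$ and $1$, and any real gain must come from the factor hidden in the $O(\cdot)$. In this paper we determine that factor.

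Put $k=\min(d,\log_2n)$. We show that the minimax mean squared error is of order
\begin{equation}\label{answer}
k^{-2}\,n^{-1-2/d}\qquad\text{and}\qquad
n^{-1}\min\bigl(1,\;P\,k^{-1}n^{-1/d}\bigr),
\end{equation}
respectively, for functions that are $1$-Lipschitz in the sup norm, and for functions bounded by $1$ whose variations in the coordinate directions sum to at most $P\ge2$. The implied constants are absolute. In both rates the side $n^{1/d}$ of the grid is replaced by $kn^{1/d}$. As $d\to\infty$ this tends to $\log_2n$ and not to $1$. The advantage over Monte Carlo therefore persists in every dimension. For the Lipschitz class it never falls below a factor of order $(\log n)^2$.

The closest earlier bounds that we know are those of \cite{dmr}, who relate Lipschitz quadrature to quantization. For the sup norm, their Theorem 2 and Remark 3 place the minimax mean squared error, as $n\to\infty$, between constant multiples of $d^{-2}n^{-1-2/d}$ and $n^{-1-2/d}$. For $n\le2^d$ their upper bound has the Monte Carlo order. Equation~\eqref{answer} shows that their lower bound is the correct one, and gives its continuation to all $n$. More recently, \cite{leluc} attained the fixed-$d$ rate with nearest neighbor control variates. \cite{chopin} stratify with decision trees in order to work at sample sizes below that of a grid, and they obtain faster rates under structural assumptions on the integrand.

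Our upper bounds use a control variate, so the main task is to learn $f$ in mean square from few values. \cite{austin} showed that a sup-norm Lipschitz function is close to a function of boundedly many coordinates, in analogy with a theorem of \cite{friedgut} on Boolean functions. \cite{kklms} showed that a Boolean function with total influence $I$ and constant variance is close to a sum of $2^{O(I\log I)}$ Walsh functions. The logarithm in that exponent would cost us a power of $\log\log n$. Removing it is essentially the entropy--influence conjecture of \cite{fk}. We neither use nor prove that conjecture. For quadrature it is enough to count the bits needed to describe a function, and that count can be bounded without the logarithm.

Section~\ref{setting} gives the definitions and states the main theorem. Section~\ref{entropy} proves the bounds on metric entropy that we need. Section~\ref{upper} constructs the quadrature rules. Section~\ref{lower} has the matching lower bounds. It also shows that stratified averages and, in high dimension, all linear rules fall short of the minimax error, and that the Euclidean norm admits no dimension-free gain. Section~\ref{discussion} compares the results with deterministic quadrature and describes their limits.

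\section{Hilbert Sampling and Minimax Error}\label{setting}

Logarithms are in base $2$. We write $|x|_p$ for the $\ell_p$ norm of a vector, and $1/p+1/q=1$. For functions, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the $L^2$ norm and inner product under the relevant probability measure, and $\norm{\cdot}_q$ is the $L^q$ norm. The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise they depend at most on $p$. Our goal is to estimate $\mu=\int_{[0,1]^d}f(x)\,\mathrm{d}x$.

By an \emph{extensible grid} we mean the image under the Hilbert curve of a scrambled van der Corput sequence in base $2$. We use two facts from \citet[Sections 2 and 4]{heowen}. If $r$ is a power of two, then the first $r$ points, suitably reordered, are independent and uniform on $r$ strata of volume $1/r$ that partition the cube. If $\ell$ is a power of two with $\ell^d\le r$, then each of the $\ell^d$ subcubes of side $1/\ell$ is a union of these strata. Both facts hold up to null sets.

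Call $X_1,\dots,X_r$ a \emph{balanced sample} if the points are independent and their distributions average to the uniform distribution. The first $r$ points of an extensible grid are balanced, and so are those of them in any one of the subcubes, after rescaling. The average of $g$ over a balanced sample is unbiased, and for every constant $a$,
\begin{equation}\label{balanced}
\var\Bigl(\frac1r\sum_{l=1}^rg(X_l)\Bigr)\le\frac{\norm{g-a}^2}{r}.
\end{equation}

\begin{defn}
The class $\cl_p$ consists of the functions on $[0,1]^d$ with $|f(x)-f(y)|\le|x-y|_p$ for all $x,y$. The class $\cv(P)$ consists of the Borel functions with $|f|\le1$ whose $d$ distributional partial derivatives in $(0,1)^d$ are measures with total variations summing to at most $P$.
\end{defn}

For Lipschitz $f$ we put $V_q(f)=\int|\nabla f|_q^q$. If $f\in\cl_p$, then $|\nabla f|_q\le1$ almost everywhere. Reflection in the faces of the cube followed by mollification shows that every $f\in\cv(P)$ is an $L^2$ limit of smooth functions with $|f|\le1$ and $V_1(f)\le P$.

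\begin{rem}
The discontinuous integrands of He and Owen have the form $g1_\Omega$. If $|g|\le1$, $g$ has sup-norm Lipschitz constant $M$, and $\partial\Omega$ has Minkowski content $\mathcal M$, then $g1_\Omega\in\cv(M+\sqrt d\,\mathcal M)$. For convex $\Omega$ it lies in $\cv(M+2d)$.
\end{rem}

A \emph{rule} evaluates $f$ at no more than $n$ points and returns an estimate $\hat\mu$. Each point, and the estimate, may depend measurably on internal randomness and on the values already seen. The minimax mean squared error on a class $\cf$ is
$$\risk_n(\cf)=\inf_{\text{rules}}\,\sup_{f\in\cf}\E(\hat\mu-\mu)^2.$$

\begin{thm}\label{main}
Let $n\ge2$, $d\ge1$ and $k=\min(d,\log n)$. If $2<p\le\infty$, or if $1\le p\le2$ and $n\ge2^d$, then
\begin{equation}\label{mainlip}
c\,k^{-2/q}n^{-1-2/d}\le\risk_n(\cl_p)\le C\,k^{-2/q}n^{-1-2/d},
\end{equation}
where $c$ and $C$ depend only on $p$. If $P\ge2$, then with absolute constants,
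\begin{equation}\label{mainbv}
\frac cn\min\Bigl(1,\frac{P}{kn^{1/d}}\Bigr)\le\risk_n(\cv(P))\le\frac Cn\min\Bigl(1,\frac{P}{kn^{1/d}}\Bigr).
\end{equation}
\end{thm}

The upper bounds are Theorem~\ref{thmupper}. The lower bounds are Theorems~\ref{lowerlip} and~\ref{lowerbv}.

\section{Metric Entropy}\label{entropy}

Let $\ce(\cf,\epsilon)$ be the logarithm of the least number of $L^2$ balls of radius $\epsilon$ that cover $\cf$. We bound it by splitting the variables in half repeatedly. A loss of a constant factor at each split would be too much, so we first find a measure of complexity that is almost subadditive.

\subsection{Rows and Columns}

In this subsection and the next, a \emph{random function} $f$ takes values in $[-1,1]$ and depends on the outcome $\omega$ of a finite probability space. A \emph{description of $R$ bits} is a function $Z(\omega)$ with at most $2^R$ values. The distortion at $R$ bits is
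$$\delta(f,R)=\min_Z\E\norm{f-\E[f\mid Z]}^2.$$
Equivalently, it is the least value of $\E\min_\phi\norm{f-\phi}^2$ over codebooks of at most $2^R$ functions $\phi$. We put
$$\Lambda_K(f)=\sum_{s=0}^{K-1}\delta(f,2^s).$$
Because $0\le\delta\le1$, for every $\nu\ge1$ and integer $w\ge0$,
\begin{equation}\label{shift}
\sum_{s=0}^{K-1}\delta(f,\nu2^s)\le w+\sum_{s=0}^{K-1}\delta(f,\nu2^{s+w}).
\end{equation}

The first lemma is a robust, mean square analogue of a conditional information inequality of \cite{zy}. Here $\MI$ is mutual information in bits.

\begin{lem}\label{ingleton}
On a finite probability space, let $|F|\le1$ and write $u(\cdot)=\E(F-\E[F\mid\cdot\,])^2$. Let $\cg\subset\cg'$ be $\sigma$-fields, and let $A,B$ be random variables with $\MI(A;B\mid\cg)\le\eta$ and $\MI(A;B\mid\cg')\le\eta$. Then
$$u(\cg)-u(\cg')\le\bigl[u(\cg,A)-u(\cg',A)\bigr]+\bigl[u(\cg,B)-u(\cg',B)\bigr]+50\sqrt\eta.$$
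\end{lem}
\begin{proof}
Let $\psi=\E[F\mid\cg']-\E[F\mid\cg]$, and let
$$\alpha=\E[F\mid\cg,A]-\E[F\mid\cg],\qquad\alpha'=\E[F\mid\cg',A]-\E[F\mid\cg'].$$
Define $\beta$ and $\beta'$ in the same way from $B$. Put $U=\psi+\alpha'-\alpha$ and $V=\psi+\beta'-\beta$. The three differences in the statement are $\norm\psi^2$, $\norm U^2$ and $\norm V^2$. Expanding $\norm{U+V-\psi}^2\ge0$ gives
$$\norm\psi^2\le\norm U^2+\norm V^2+2\bigl(\ip{\alpha'}{\beta'-\beta}-\ip{\alpha}{\beta'}+\ip\alpha\beta\bigr).$$
Since $\alpha'$ and $\beta'$ have mean zero given $\cg'$, each of the first two inner products is the expected covariance, given $\cg'$, of a function of $A$ and a function of $B$. The third is such a covariance given $\cg$. By Pinsker's and Jensen's inequalities, each is at most $\sqrt{2\eta}$ times the product of the two sup norms in absolute value. The four variables $\alpha,\alpha',\beta,\beta'$ are bounded by $2$, so the last term is at most $2(8+4+4)\sqrt{2\eta}\le50\sqrt\eta$.
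\end{proof}

We obtain the near independence by revealing a few columns, as in the conditioning arguments of \cite{montanari} and \cite{rt}.

\begin{thm}\label{subadd}
Let $f$ be a random function on a product of two finite probability spaces, and let $K\ge2$. Then, with $C$ absolute,
$$\Lambda_K(f)\le\E_y\Lambda_K(f(\cdot,y))+\E_x\Lambda_K(f(x,\cdot))+C\log K.$$
\end{thm}
\begin{proof}
For $0\le a,b<K$, let $A_a(y)$ be an optimal description of $2^a$ bits for the column $f(\cdot,y)$, and let $B_b(x)$ be one of $2^b$ bits for the row $f(x,\cdot)$. Take $\omega,x,y$ independent and put $F=f(x,y)$. In $u(\cdot)$ we always condition on $x$ and $y$ as well as on the listed arguments. For a description $G$, define
$$W(G)=\sum_{a<K}u(G,A_a(y))+\sum_{b<K}u(G,B_b(x)).$$
No term increases when $G$ is refined. For constant $G$, the value of $W$ is $W_0=\E_y\Lambda_K(f(\cdot,y))+\E_x\Lambda_K(f(x,\cdot))$.

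Let $\eta=K^{-4}$. We construct successively finer descriptions $G_1,\dots,G_K$ such that $G_s$ has at most $K^52^s$ bits and
\begin{equation}\label{pinned}
\MI\bigl(A_a(y);B_b(x)\mid G_s,x,y\bigr)\le\eta\quad\text{whenever }a+b<s.
\end{equation}
Stage $s$ starts from $G=G_{s-1}$, with $G_0$ constant. If \eqref{pinned} fails for $G$ at some pair $(a,b)$, then some fixed $y_0$ has $\MI(A_a(y_0);B_b(x)\mid G,x)>\eta$. We append $A_a(y_0)$ to $G$. This costs $2^a$ bits. It lowers the weighted sum of conditional entropies
$$\sum_{b'<K}2^{-b'}\,\mathsf H(B_{b'}(x)\mid G,x)\in[0,K]$$
by at least $\eta2^{-b}\ge\eta2^{a-s}$. Hence each stage ends, and the first $s$ stages use at most $K2^s/\eta$ bits in total. Finally let $G_{K+1}=\omega$, for which all these mutual informations vanish.

Write $u_s=u(G_s)$, so that $u_{K+1}=0$. For $1\le s\le K$, apply Lemma~\ref{ingleton} to $G_s$ and $G_{s+1}$ with each of the $s$ pairs having $a+b=s-1$. Adding the results gives
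$$s(u_s-u_{s+1})\le W(G_s)-W(G_{s+1})+50s/K^2.$$
Summing over $s$ yields $\sum_{s=1}^Ku_s\le W_0+50$. Since $\delta(f,K^52^s)\le u_s$, the theorem follows from \eqref{shift} with $w=1+\lceil5\log K\rceil$.
\end{proof}

\subsection{Functions of Binary Digits}

A function on $\{-1,1\}^N$ has a Walsh expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Let $\partial_if=\sum_{S\ni i}\hat f(S)\chi_S$. This is half the change in $f$ when $x_i$ is flipped. Put $\Inf_q(f)=\sum_i\norm{\partial_if}_q^q$. If $|f|\le1$, then $\Inf_q(f)$ is nonincreasing in $q$, and $\Inf_2(f)=\sum_S|S|\hat f(S)^2$. For $1<q<2$, the hypercontractive inequality \citep[Chapter 9]{odonnell} gives
\begin{equation}\label{hyper}
\sum_{|S|\le t}\hat g(S)^2\le(q-1)^{-t}\norm g_q^2.
\end{equation}

Fix $1<q<2$. For a random function $f$ on $\{-1,1\}^N$ and a power of two $m\ge1$, put $\nu=\log(2N+2)$ and
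$$\Lambda(f)=\sum_{s\ge0}\delta(f,\nu2^s),\qquad
c_m(f)=1+\E\Bigl[\frac{\Inf_q(f)}m+\sum_S\Bigl(1+\frac1m\Bigr)^{|S|}\hat f(S)^2\Bigr].$$
We will show that $\Lambda(f)\le Cm\,c_m(f)$. We begin with crude bounds, using the argument of \cite{friedgut}.

\begin{lem}\label{junta}
There is an integer $\kappa=\kappa(q)\ge1$ with the following properties. For each integer $t\ge1$ there is a set $J=J(\omega)$ of $\min(N,2^{\kappa t})$ coordinates such that
\begin{equation}\label{juntaeq}
\E\sum_{S\not\subset J\text{ or }|S|>t}\hat f(S)^2\le m2^{-t/m}c_m(f).
\end{equation}
Moreover, with $K=(\kappa+4)m^4$,
\begin{equation}\label{tail}
\sum_{s\ge K}\delta(f,\nu2^s)\le C\,c_m(f).
\end{equation}
\end{lem}
\begin{proof}
Let $J$ hold the coordinates with the largest $\norm{\partial_if}_q$. For $i\notin J$ we have $\norm{\partial_if}_q^q\le2^{-\kappa t}\Inf_q(f)$. By \eqref{hyper},
$$\sum_{S\not\subset J,\,|S|\le t}\hat f(S)^2\le(q-1)^{-t}\sum_{i\notin J}\norm{\partial_if}_q^2
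\le(q-1)^{-t}\,2^{-\kappa t(2/q-1)}\,\Inf_q(f)^{2/q}.$$
The left side is at most $1$, so it is also bounded by the right side raised to the power $q/2$. For $\kappa$ large, that power is at most $2^{-t}\Inf_q(f)$. The sets with $|S|>t$ are handled by $(1+1/m)^t\ge2^{t/m}$. This proves \eqref{juntaeq}.

At most $2^{(\kappa+1)t^2}$ coefficients remain, and they form a vector in the unit ball. We can specify that vector to within $2^{-t}$ with $t+2$ bits per coefficient, and $J$ with $\nu2^{\kappa t}$ bits. Thus $\delta(f,\nu2^{(\kappa+4)t^2})\le2m2^{-t/m}c_m(f)$. The sum in \eqref{tail} is therefore at most $c_m(f)\sum_{t\ge m^2}(\kappa+4)(2t+1)\,2m2^{-t/m}$, and this series is bounded in $m$.
\end{proof}

Next we reduce the number of variables. Naming all of $J$ would take too many bits. We show that, once the signs of the variables are randomized, a short description can make use of only a few of them.

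\begin{lem}\label{rename}
Let $m\ge2$ and $K=(\kappa+4)m^4$. For every random function $f$ on $\{-1,1\}^N$ there is a random function $g$ of at most $2^{\kappa m^2}$ variables with $c_m(g)\le c_m(f)$ and
$$\Lambda(f)\le\Lambda_K(g)+C\log(2m)\,c_m(f).$$
\end{lem}
\begin{proof}
Take $J$ from Lemma~\ref{junta} with $t=m^2$, and let $N_1=|J|$. Regard $g_0=\E_x[f\mid x_J]$ as a function on $\{-1,1\}^{N_1}$. For a vector $\sigma$ of signs write $h^\sigma(z)=h(\sigma_1z_1,\dots,\sigma_{N_1}z_{N_1})$. Let $g=g_0^\sigma$, with $\sigma$ uniform and independent of $\omega$. Averaging and sign changes do not increase $c_m$.

Let $R=2^s$, and take an optimal codebook of $R$ bits for $g$. Its members are conditional means, so they have norm at most $1$. Let $\phi_*$ be the member nearest to $g$. Put $L=K^2m^5R$, and let $T=T(\omega)$ hold the $\min(L,N_1)$ coordinates with the largest $\norm{\partial_ig_0}$. For $i\notin T$ we have $\norm{\partial_ig_0}^2\le\Inf_q(f)/L$. Let $\Pi$ average over the coordinates outside $T$. Then
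\begin{equation}\label{project}
\norm{g-\Pi\phi_*}^2\le\norm{g-\phi_*}^2+2\ip{g-\Pi g}{\phi_*}.
\end{equation}

We bound the mean of the inner product. The terms of degree above $t$ contribute at most $(2^{-m}c_m(f))^{1/2}$. The others contribute at most $\E\max_\phi\ip{h^\sigma}\phi$, where $\phi$ runs over the codebook and
$$h=\sum_{S\not\subset T,\,|S|\le t}\hat g_0(S)\chi_S.$$
Fix $\omega$, and let $E$ contain each coordinate outside $T$ independently with probability $1/t$. For every $S$ appearing in $h$, the probability $\pi_S$ that $|S\cap E|=1$ is at least $1/(et)$. Also $h$ is the mean over $E$ of
$$h_E=\sum_{|S\cap E|=1,\,|S|\le t}\pi_S^{-1}\hat g_0(S)\chi_S.$$
Given $E$ and the signs outside $E$, we have $\ip{h_E^\sigma}\phi=\sum_{i\in E}\sigma_ia_i$, where by the Cauchy--Schwarz inequality
$$\sum_{i\in E}a_i^2\le e^2t^2\sum_{i\in E}\norm{\partial_ig_0}^2\sum_{S\cap E=\{i\}}\hat\phi(S)^2\le\frac{e^2t^2\,\Inf_q(f)}{L}.$$
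The expected maximum of $2^R$ Rademacher sums, each of variance at most $v$, is at most $\sqrt{2Rv}$. It follows that
$$\E\max_\phi\ip{h^\sigma}\phi\le et\sqrt{2Rm\,c_m(f)/L}\le C\,c_m(f)/K.$$

Now approximate $f$ by $x\mapsto(\Pi\phi_*)^\sigma(x_J)$. To specify this function we need $\phi_*$ and, for each member of $T$, its sign, its position among the $N_1$ variables and its position among the $N$ variables. That takes at most $R+2\nu L\le3\nu L$ bits. The squared error is $\norm{f-\E_x[f\mid x_J]}^2+\norm{g-\Pi\phi_*}^2$. By \eqref{juntaeq} and \eqref{project},
$$\delta(f,3K^2m^5\,\nu2^s)\le\delta(g,2^s)+C\,c_m(f)/K.$$
Sum over $s<K$, and apply \eqref{shift} and \eqref{tail}.
\end{proof}

\begin{thm}\label{boolean}
Let $1\le q<2$, $N\ge1$, $I\ge1$ and $0<\epsilon\le1$. The class $\cf$ of functions $f:\{-1,1\}^N\to[-1,1]$ with $\Inf_q(f)\le I$ satisfies
$$\ce(\cf,\epsilon)\le2^{CI/\epsilon^4}\log(2N).$$
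\end{thm}
\begin{proof}
By monotonicity of $\Inf_q$ we may assume $q>1$. Let $\Gamma(m)$ be the supremum of $\Lambda(f)/c_m(f)$ over all random functions of any number of variables. By \eqref{tail}, $\Gamma(1)$ is finite.

For $m\ge2$, take $g$ from Lemma~\ref{rename}. Split its variables into two groups $A$ and $A^c$ by fair coin tosses, and apply Theorem~\ref{subadd} for each split. Every row or column $g'$ has at most $2^{\kappa m^2}$ variables, so \eqref{shift} gives
$$\Lambda_K(g')\le\Lambda(g')+C\log(2m)\le\Gamma(m/2)\,c_{m/2}(g')+C\log(2m).$$
For the columns, Parseval's identity shows that
$$\E_y\,c_{m/2}(g(\cdot,y))=1+\E\Bigl[\frac2m\sum_{i\in A}\norm{\partial_ig}_q^q+\sum_S\Bigl(1+\frac2m\Bigr)^{|S\cap A|}\hat g(S)^2\Bigr].$$
The mean of this over $A$ is exactly $c_m(g)$. The same holds for the rows. Therefore
$$\Gamma(m)\le2\Gamma(m/2)+C\log(2m).$$
Dividing by $m$ and summing over powers of two gives $\Gamma(m)\le Cm$.

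Now let $f$ be uniform on a finite subset of $\cf$ whose pairwise distances exceed $\epsilon$. Let $m$ be the least power of two that is at least $64I/\epsilon^2$. Put $\rho=(1+1/m)^{-1/2}$ and $f_\rho=\sum_S\rho^{|S|}\hat f(S)\chi_S$. This is an average of sign changes of $f$, so $|f_\rho|\le1$ and $c_m(f_\rho)\le3$. Also $\norm{f-f_\rho}^2\le(1-\rho)\Inf_2(f)\le\epsilon^2/64$.

Since $\delta$ is nonincreasing in $R$, we have $\delta(f_\rho,\nu2^s)\le3\Gamma(m)/(s+1)$. This is at most $\epsilon^2/128$ for some $s\le CI/\epsilon^4$. With probability at least $1/2$, $f_\rho$ is then within $\epsilon/8$ of a codeword, and $f$ is within $\epsilon/4$ of it. No codeword is that close to two members of the subset. The subset therefore has at most $2^{1+\nu2^s}$ members, and a maximal such subset gives a cover.
\end{proof}

\subsection{Functions on the Unit Cube}

Let $1\le q<2$. We transfer Theorem~\ref{boolean} to $[0,1]^d$ and replace absolute error by relative error.

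\begin{lem}\label{rare}
Let $h\ge1$, $0<v\le1$ and $0<\eta<1$. The Lipschitz functions $u$ on $[0,1]^d$ with $|u|\le1$, $\norm u^2\le v$ and $V_q(u)\le hv$ form a class with
$$\ce(\cdot,\eta\sqrt v)\le2^{Ch}\log(2d/v),$$
where $C$ depends on $q$ and $\eta$.
\end{lem}
\begin{proof}
The binary digits of a uniform point are independent fair bits. Flipping digit $j$ of coordinate $i$ moves that coordinate by $2^{-j}$, so the corresponding difference operator satisfies
\begin{equation}\label{digit}
\norm{\partial_{ij}u}^2\le\norm{\partial_{ij}u}_q^q\le2^{-j}\int|\partial u/\partial x_i|^q.
\end{equation}
Suppose first that $v=1$. Average $u$ over all digits beyond the first $j_0=\lceil\log(4h/\eta^2)\rceil$ of each coordinate. By \eqref{digit} this changes $u$ by at most $\eta/2$ in norm, and leaves a function of $dj_0$ bits with $\Inf_q\le h$. Theorem~\ref{boolean} gives the claim.

For general $v$, let $L=\lceil1/v\rceil$ and $\bar u=\int u$. On $([0,1]^d)^L$ define $U=\sum_{l=1}^L(u(x^{(l)})-\bar u)$. Then $V_q(U)\le2h$ and $\int U^4\le4Lv+3(Lv)^2\le20$. Clipping $U$ to $[-b,b]$ changes it by at most $\sqrt{20}/b$ in norm and does not increase $V_q$. Take $b=20/\eta$ and apply the case $v=1$ to the clipped function divided by $b$. We find that $U$ is within $\eta/2$ of a member $\phi$ of a fixed set whose size has logarithm at most $2^{Ch}\log(2dL)$.

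The $L$ maps $\phi\mapsto\E[\phi\mid x^{(l)}]-\E\phi$ are mutually orthogonal projections. For some $l$, the image of $\phi$ is therefore within $\eta/(2\sqrt L)\le\eta\sqrt v/2$ of $u-\bar u$. It remains to specify $l$, and to specify $\bar u\in[-\sqrt v,\sqrt v]$ to within $\eta\sqrt v/2$.
\end{proof}

For Lipschitz $g$, put $Q(g)=\int|g|^{2-q}|\nabla g|_q^q$. This functional is homogeneous of degree two.

\begin{lem}\label{layers}
For $h,b\ge1$, the Lipschitz functions $g$ with $|g|\le b$, $\norm g\le1$ and $Q(g)\le h$ form a class with $\ce(\cdot,1/4)\le2^{Ch}\log^2(2db)$.
\end{lem}
\begin{proof}
Let $t_j=2^{j-4}$ for $0\le j\le j_1$, where $j_1$ is least with $2t_{j_1}\ge b$. The function $g$ differs from $\max(g,t_0)+\min(g,-t_0)$ by at most $1/16$. By symmetry it is enough to cover the functions $\max(g,t_0)$ at radius $1/16$.

Put $\psi_j(z)=\min((z-t_j)_+,t_j)/t_j$ and $u_j=\psi_j(g)$. The gradient of $u_j$ vanishes almost everywhere outside $\{t_j<g<2t_j\}$, and so $\sum_jt_j^2V_q(u_j)\le Q(g)\le h$. Let $v_j$ be the least power of two that is at least
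$$\max\bigl\{\mathrm{vol}(g>t_j),\ V_q(u_j)/(256h),\ 8^{-j}\bigr\}.$$
Then $v_j\le1$ and $\sum_jt_j^2v_j\le2(4/3+3/256)\le3$. By Lemma~\ref{rare} with $\eta=1/200$, we can specify all the $v_j$, and functions $\tilde u_j$ with $\norm{u_j-\tilde u_j}^2\le\eta^2v_j$, using $2^{Ch}\log^2(2db)$ bits.

Let $\tilde g(x)$ be the least $z\in[t_0,2t_{j_1}]$ that minimizes $\sum_jt_j^2(\psi_j(z)-\tilde u_j(x))^2$. Any subinterval of that range has at least a third of its length in a single $[t_j,2t_j]$. Hence $|z-z'|^2\le9\sum_jt_j^2(\psi_j(z)-\psi_j(z'))^2$ on the range. By the triangle inequality and the minimizing property,
$$\norm{\max(g,t_0)-\tilde g}^2\le36\sum_jt_j^2\norm{u_j-\tilde u_j}^2\le108\eta^2<16^{-2}.\qedhere$$
\end{proof}

Let $\cw(M,b)$ be the class of Lipschitz $f$ with $|f|\le b$ and $\int|\nabla f|_q^2\le M^2$.

\begin{thm}\label{cubeentropy}
Let $1\le q<2$. For $0<\epsilon\le b$ and for $0<\epsilon\le1$, respectively,
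\begin{align*}
\ce(\cw(M,b),\epsilon)&\le2^{C(1+(M/\epsilon)^q)}\log^3(4db/\epsilon),\\
\ce(\cv(P),\epsilon)&\le2^{C(1+P/\epsilon^2)}\log^3(4d/\epsilon).
\end{align*}
The centers can be taken in the classes themselves.
\end{thm}
\begin{proof}
Let $g$ be a difference of two members of $\cw(M,b)$ with $\norm g\le a$, where $\epsilon\le a\le b$. H\"older's inequality gives $Q(g)\le a^{2-q}(2M)^q$, so $Q(g/a)\le(2M/\epsilon)^q$. By Lemma~\ref{layers}, the part of the class within $a$ of a given member has a cover at radius $a/4$ whose size has logarithm at most $2^{C(1+(M/\epsilon)^q)}\log^2(4db/\epsilon)$. At radius $a/2$ the centers can be moved into the class. Start from the ball of radius $b$ about $0$, and halve the radius at most $1+\log(b/\epsilon)$ times.

For the Lipschitz members of $\cv(P)$ the same argument applies with $q=1$, $b=1$ and $Q(g)\le4P$. These members are dense in $\cv(P)$.
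\end{proof}

\section{Randomized Quadrature}\label{upper}

\subsection{A Fitted Control Variate}

Let $r\ge2$ be a power of two. Take a uniform point $X_0$ and two balanced samples $X_1,\dots,X_r$ and $X_1',\dots,X_r'$, all three independent. We fit a function $\hat\phi$ using $X_0$ and the first sample, and return
\begin{equation}\label{estimator}
\hat\mu=\int\hat\phi+\frac1r\sum_{l=1}^r(f-\hat\phi)(X_l').
\end{equation}
This estimate is unbiased. By \eqref{balanced},
\begin{equation}\label{cvvar}
\var(\hat\mu)\le r^{-1}\,\E\inf_{a\in\mathbb R}\norm{f-a-\hat\phi}^2.
\end{equation}
We use a standard bound for least squares over a finite dictionary.

\begin{lem}\label{ls}
Let $F$ and the members of a finite set $\cd$ be bounded by $b$. If $\hat\phi\in\cd$ minimizes $\sum_l(F-\phi)^2(X_l)$ on a balanced sample of size $r$, then
$$\E\norm{F-\hat\phi}^2\le2\min_{\phi\in\cd}\norm{F-\phi}^2+\frac{8b^2\log|\cd|}r.$$
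\end{lem}
\begin{proof}
Put $Y(\phi)=\sum_l(F-\phi)^2(X_l)/(4b^2)$ and $\bar Y(\phi)=r\norm{F-\phi}^2/(4b^2)$, which is its mean. Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $\E\exp(\bar Y(\phi)/2-Y(\phi))\le1$. By Jensen's inequality, $\E\max_\phi(\bar Y(\phi)/2-Y(\phi))\le\log|\cd|$. Finally, $\E Y(\hat\phi)\le\min_\phi\bar Y(\phi)$.
\end{proof}

\begin{thm}\label{dimfree}
Let $r\ge2$ be a power of two and let $d$ be arbitrary. For $2<p\le\infty$ there is an unbiased rule with $2r+1$ evaluations whose variance on $\cl_p$ is at most $Cr^{-1}(\log r)^{-2/q}$. There is also one whose variance on $\cv(P)$ is at most $CP/(r\log r)$ for all $P\ge1$. If $d\le r^2$, both have the form \eqref{estimator} with arbitrary balanced samples.
\end{thm}
\begin{proof}
First let $d\le r^2$ and $f\in\cl_p$. Then $|\nabla f|_2\le|\nabla f|_q\le1$. Apply the Poincar\'e inequality $\var(g)\le\pi^{-2}\int|\nabla g|_2^2$ to $f$ and then to $(f-\mu)^2$. This bounds $\int(f-\mu)^4$ by an absolute constant. Let $b=r^{1/8}$, and let $F$ be $f-f(X_0)$ clipped to $[-b,b]$. Then
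\begin{equation}\label{clip}
\E\norm{f-f(X_0)-F}^2\le Cb^{-2}=Cr^{-1/4}.
\end{equation}

For $M=1,2,4,\dots,r$, cover $\cw(M,b)$ at radius $C_*M(\log r)^{-1/q}$. Let $\cd$ consist of $0$ and all the centers. If the constant $C_*$ is large enough, Theorem~\ref{cubeentropy} gives $\log|\cd|\le Cr^{1/4}$. Every Lipschitz $F$ bounded by $b$ satisfies
\begin{equation}\label{dict}
\min_{\phi\in\cd}\norm{F-\phi}^2\le C\Bigl(1+\int|\nabla F|_q^2\Bigr)(\log r)^{-2/q},
\end{equation}
where $\phi=0$ serves if the integral exceeds $r^2$. Fit $\hat\phi$ to $F$ by least squares. The variance bound follows from Lemma~\ref{ls} with \eqref{cvvar}, \eqref{clip} and \eqref{dict}.

For $\cv(P)$, take $b=1$ and $F=f$. Form $\cd$ from $0$ and covers of $\cv(P')$ at squared radius $C_*P'/\log r$, for $P'=1,2,4,\dots,r$. Again $\log|\cd|\le Cr^{1/4}$. For any $V\ge0$, each member of $\cv(V)$ has squared distance at most $C(1+V)/\log r$ from $\cd$. The rest is unchanged.

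Now let $d>r^2$. We reduce the dimension by letting coordinates share variables. Let $\tau(z)$ be the distance from $z$ to the nearest even integer. Independently for $i=1,\dots,d$, choose $j(i)$ uniform on $\{1,\dots,r^2\}$ and $s_i$ uniform on $[0,2)$. For $y\in[0,1]^{r^2}$ define
$$x_i(y)=\tau(2y_{j(i)}+s_i),\qquad\tilde f(y)=f(x(y)).$$
For fixed $y$ and $j(\cdot)$, the point $x(y)$ is uniform, and the $d$ slopes of $\tau$ are fair signs independent of it and of each other. In particular $\E\int\tilde f=\mu$.

Expand $f(\tau(z_1),\dots,\tau(z_d))$ in a Fourier series of period $2$. A frequency $\xi\in\mathbb Z^d$ survives integration over $y$ only if $\sum_{i:j(i)=j}\xi_i=0$ for every $j$. If $\xi_i\ne0$, then given the other assignments, at most one value of $j(i)$ achieves this. By orthogonality in $s$,
\begin{equation}\label{hashvar}
\var\Bigl(\int\tilde f\Bigr)\le r^{-2}\,\var(f)\le r^{-2}.
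\end{equation}

For Lipschitz $f$, the derivative $D_j=\partial\tilde f/\partial y_j$ equals $2\sum_{i:j(i)=j}\pm\,\partial f/\partial x_i$ almost surely. Average over the signs with $x(y)$ fixed. Minkowski's inequality and $q\le2$ give
$$\bigl(\E|\nabla\tilde f|_q^2\bigr)^{q/2}\le\sum_j(\E D_j^2)^{q/2}\le2^q|\nabla f|_q^q.$$
So $\E\int|\nabla\tilde f|_q^2\le4$ for $f\in\cl_p$, and the case $q=1$ gives $\E V_1(\tilde f)\le2V_1(f)$.

Apply the rule for dimension $r^2$ to $\tilde f$, centering as before at $f(X_0)$ with $X_0$ uniform in $[0,1]^d$. Inequality \eqref{clip} holds with $\tilde f$ in place of the function $f$, because $x(y)$ is uniform. The bounds on the squared distance from $\cd$ hold in expectation. For $\cv(P)$ they pass from smooth $f$ to all $f$, since $\E\norm{\tilde f_1-\tilde f_2}^2=\norm{f_1-f_2}^2$. Adding \eqref{hashvar} to the expected conditional variance completes the proof.
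\end{proof}

\subsection{Arbitrary Sample Sizes}

When $n$ is much larger than $2^d$, we fit a separate control variate in each cell of a coarse grid.

\begin{thm}\label{thmupper}
Under the conditions of Theorem~\ref{main}, the upper bounds in \eqref{mainlip} and \eqref{mainbv} are attained by unbiased rules. If $d\le n^2/36$, their evaluation points can be initial segments of three independent extensible grids.
\end{thm}
\begin{proof}
The case $p\le2$, $n\ge2^d$ follows from the case $p=\infty$, because $k=d$ and $\cl_p\subset d^{1/p}\cl_\infty$. So let $p>2$. Plain Monte Carlo suffices for $n<6$. For $n\ge6$, let $r$ be the power of two with $n/6<r\le n/3$. Put
$$\ell=2^{\max(0,\,\lfloor(\log r)/d\rfloor-1)},\qquad r_0=r/\ell^d.$$
If $r<2^d$, then $\ell=1$ and $r_0=r$. Otherwise $r_0\ge2^d$. In both cases
\begin{equation}\label{scales}
\ell\ge c\,n^{1/d},\qquad\log r_0\ge c\,k.
\end{equation}
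Divide the cube into $\ell^d$ subcubes. The first $\ell^d$ points of one extensible grid and the first $r$ points of two others give each subcube a uniform point and two balanced samples of size $r_0$. These are independent across subcubes, and there are at most $3r\le n$ points in all. The exception is $d>r_0^2$, which forces $\ell=1$ and $d>n^2/36$. In that case we use the dimension reduction in Theorem~\ref{dimfree}.

Let $f_E$ be the restriction of $f$ to the subcube $E$, rescaled to $[0,1]^d$. We estimate each $\int f_E$ and average the estimates. If $f\in\cl_p$, then $\ell f_E\in\cl_p$. By Theorem~\ref{dimfree} the variance is at most
$$C\ell^{-d}\,\ell^{-2}\,r_0^{-1}(\log r_0)^{-2/q}\le Ck^{-2/q}n^{-1-2/d}.$$

Now let $f\in\cv(P)$. The plain average of $r$ points has variance at most $1/r$, so it remains to obtain $CP/(kn^{1+1/d})$. If $r<2^d$, this is Theorem~\ref{dimfree}. If $r\ge2^d$, we need a local bound that is proportional to $V_1(f_E)$ even when that is small, and we use a linear fit.

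Index the Walsh functions on the cube by finite sets $S$ of digits $(i,j)$, and let $w(S)=\sum_{(i,j)\in S}j$. For smooth $g$ with $|g|\le1$, inequality \eqref{digit} with $q=1$ gives
\begin{equation}\label{walsh}
\var(g)\le\sum_Sw(S)\hat g(S)^2=\sum_{i,j}j\norm{\partial_{ij}g}^2\le2V_1(g).
\end{equation}
Let $\mathcal S$ consist of the nonempty $S$ with $w(S)\le d/8$. Then
$$|\mathcal S|\le8^{d/8}\prod_{j\ge1}(1+8^{-j})^d\le2^{0.6d}.$$
In \eqref{estimator}, with $g$ and $r_0$ in place of $f$ and $r$, use
$$\hat\phi=\sum_{S\in\mathcal S}a_S\chi_S,\qquad a_S=\frac1{r_0}\sum_{l=1}^{r_0}\bigl(g(X_l)-g(X_0)\bigr)\chi_S(X_l).$$
Given $X_0$, the coefficient $a_S$ is unbiased for $\hat g(S)$. By \eqref{balanced} its variance is at most $2\var(g)/r_0$. So \eqref{cvvar} and \eqref{walsh} bound the variance of the estimate of $\int g$ by
$$\frac1{r_0}\Bigl(\sum_{w(S)>d/8}\hat g(S)^2+\frac{2|\mathcal S|}{r_0}\var(g)\Bigr)\le\frac{CV_1(g)}{dr_0}.$$
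For smooth $f$, the mean of $V_1(f_E)$ over the subcubes is $V_1(f)/\ell$. The total variance is thus at most $CP/(d\ell r)$, which by \eqref{scales} is the required bound. The left side of the last display is continuous in $g\in L^2$, so the bound extends to all of $\cv(P)$.
\end{proof}

\section{Lower Bounds}\label{lower}

\subsection{All Rules}

We use the method of \cite{bakhvalov}; see also \cite{novak}. Let $f=\sum_j\sigma_jb_j$, where the $b_j$ are nonzero on disjoint sets and the $\sigma_j$ are independent fair signs. Each evaluation reveals at most one sign, and the unseen signs remain independent and fair. The mean squared error of any rule, averaged over $f$, is therefore at least the expected sum of $(\int b_j)^2$ over the unseen $j$. The next theorem is a finite sample version of the lower bound of \cite{dmr}.

\begin{thm}\label{lowerlip}
The lower bound in \eqref{mainlip} holds for all $1\le p\le\infty$, $n\ge2$ and $d\ge1$, with $c$ absolute.
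\end{thm}
\begin{proof}
We use functions of the first $d'=\lceil k\rceil$ coordinates. Note that $d'\le2k$ and $n^{-1/d'}\ge n^{-1/d}/2$. Give the torus $[0,1)^{d'}$ the periodic $\ell_p$ distance, which is at most the ordinary one. Let $v(t)$ be the volume of a ball of radius $t$. Then $v(t)/t^{d'}$ is the volume of the part of the unit $\ell_p$ ball in $[-1/(2t),1/(2t)]^{d'}$, so it is nonincreasing. Comparison with an $\ell_1$ ball gives $v(t)\le(2et/d'^{1/p})^{d'}$.

Let $N=8n$, choose $t$ with $v(t)=1/(4N)$, and put $\gamma=t/(2d')$. Then
$$\gamma\ge ck^{-1/q}n^{-1/d},\qquad v(t-\gamma)\ge\frac1{8N},\qquad v(t+\gamma)\le\frac1{2N}.$$
Take $N$ balls of radius $t$ with independent uniform centers. Let $E_j$ be the set of points that lie in ball $j$ and in no other, and put $b_j=\min(\gamma,\mathrm{dist}(\cdot,E_j^c))$. We have $b_j(x)=\gamma$ if $x$ is within $t-\gamma$ of center $j$ and further than $t+\gamma$ from the other centers. That event has probability at least $1/(16N)$. So for some choice of centers, $\sum_j\int b_j\ge\gamma/16$.

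Each $\int b_j$ is at most $\gamma/(4N)$. After any $n$ of them are removed, the others sum to at least $\gamma/32$, and their squares sum to at least $\gamma^2/(1024N)$. Every function $\frac12\sum_j\sigma_jb_j$ is in $\cl_p$, and the result follows.
\end{proof}

\begin{thm}\label{lowerbv}
The lower bound in \eqref{mainbv} holds for all $P\ge2$, $n\ge2$ and $d\ge1$.
\end{thm}
\begin{proof}
Let $N$ be the power of two in $[2n,4n)$, and let $d'=\min(d,\log N)$. Write $N=\prod_{i=1}^{d'}m_i$, where the $m_i\ge2$ are powers of two and as nearly equal as possible. Their sum $T$ satisfies $T\le N$ and $T\le Ckn^{1/d}$. Cutting axis $i$ into $m_i$ equal parts divides the cube into $N$ cells. The variations of the indicator of one cell sum to at most $2T/N$.

Let $L=\min(N,\lfloor PN/(2T)\rfloor)\ge1$. Choose $L$ cells at random, and let $f$ be an independent fair sign on each of them and zero elsewhere. Then $f\in\cv(P)$. The cell values are exchangeable, so the values that a rule finds in successive new cells have the same distribution however it chooses them. It therefore visits at most $nL/N\le L/2$ nonzero cells on average. Even if it is afterwards told which cells are nonzero, its mean squared error is at least $L/(2N^2)\ge cn^{-1}\min(1,P/T)$.
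\end{proof}

\subsection{Stratified Rules, Linear Rules and the Euclidean Norm}

A rule is \emph{linear} if it has the form $\sum_{l=1}^nw_lf(X_l)$, where the real weights and the points are random but do not depend on $f$. This includes scrambled nets, shifted lattices and the averages of He and Owen.

\begin{thm}\label{limits}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Every average of $n$ independent uniform points, one in each of $n$ strata of equal volume, has variance at least $n^{-1-2/d}/(2\pi e)$ for some $f\in\cl_\infty$.
\item[(ii)] If $d\ge2n$, every linear rule has worst case mean squared error at least $1/(64\pi^2n)$ on $\cl_\infty$.
\item[(iii)] If $1\le p\le2$, then $\liminf_{d\to\infty}\risk_n(\cl_p)\ge c/n$, with $c$ absolute.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The Gaussian distribution maximizes entropy for a given total variance. So the covariance matrix of a uniform point in a set of volume $1/n$ has trace at least $dn^{-2/d}/(2\pi e)$. Sum over the strata and average over the integrands $f(x)=x_i$.

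(ii) The class contains all constants, so we may assume that $\sum_lw_l=1$ almost surely. The Hermitian matrix with entries $A_{ab}=\sum_lw_l\exp(2\pi\mathrm i(X_{la}-X_{lb}))$ has unit diagonal and rank at most $n$. As in the bound of \cite{welch}, $\sum_{a,b}|A_{ab}|^2\ge d^2/n$. The off-diagonal entries contribute at least $d^2/(2n)$, so some $a\ne b$ has $\E|A_{ab}|^2\ge1/(2n)$. The real and imaginary parts of $\exp(2\pi\mathrm i(x_a-x_b))/(4\pi)$ lie in $\cl_\infty$ and have integral zero. One of them gives the bound.

(iii) Since $\cl_2\subset\cl_p$, we may take $p=2$. Let $a\sim N(0,\theta I_d/d)$, where $\theta$ is $1$ or $1+1/(2\sqrt n)$, and put $f(x)=\frac12\cos\bigl(\sum_ia_i(x_i-\frac12)\bigr)$. As $d\to\infty$, the probability that $f\in\cl_2$ tends to one, and
$$\int f=\frac12\prod_{i=1}^d\frac{\sin(a_i/2)}{a_i/2}\to\frac12e^{-\theta/24}$$
in probability. The two limits differ by at least $c/\sqrt n$.

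By Gram--Schmidt orthogonalization, $n$ adaptively chosen linear measurements of $a$ can be simulated from $n$ independent $N(0,\theta)$ variables. By Pinsker's inequality, the two distributions of such a sample are within $1/4$ in total variation. Under one value of $\theta$, any rule therefore misses the limit by at least half the gap with probability at least $3/8$. The claim follows.
\end{proof}

\section{Discussion}\label{discussion}

For the class $\cl_\infty$, the best deterministic rule has error of order $n^{-1/d}$ \citep{sukharev,novak}. He and Owen observe that their randomization reduces this by the familiar factor $\sqrt n$. Theorem~\ref{main} shows that the full gain from randomization is of order $\sqrt n\,\min(d,\log n)$. By Theorem~\ref{limits}(i), stratifying along a different space-filling curve cannot recover the second factor. By Theorem~\ref{thmupper}, the Hilbert points themselves are adequate whenever $d\le n^2/36$. The loss comes from averaging the function values.

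For the Euclidean Lipschitz class, He and Owen's variance bound for stratified points is $4(d+3)n^{-1-2/d}$. When $n\ge2^d$, the minimax order is $d^{-1}n^{-1-2/d}$. The Euclidean norm is also a threshold. Theorem~\ref{main} gives
$$\sup_{d\ge1}\risk_n(\cl_p)\asymp n^{-1}(\log n)^{-2+2/p},\qquad 2<p\le\infty,$$
with constants depending on $p$. For $p\le2$, Theorem~\ref{limits}(iii) rules out any dimension-free improvement on the order $1/n$. We have not determined the minimax order for $p\le2$ throughout the range $n<2^d$.

All our bounds count function values. The dictionaries in Theorem~\ref{dimfree} are not explicit, they can have $2^{O(n^{1/4})}$ members, and our constants are large. We therefore report no numerical results. Theorem~\ref{limits}(ii) shows that any method with a dimension-free gain on $\cl_\infty$ must be nonlinear. We do not know whether the minimax order can be attained in time polynomial in $n$ and $d$.

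\begin{thebibliography}{99}

\bibitem[Austin(2016)]{austin}
Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel Journal of Mathematics}, 211:221--238. arXiv:1309.3315.

\bibitem[Bakhvalov(1959)]{bakhvalov}
Bakhvalov, N.~S. (1959). Approximate computation of multiple integrals. \emph{Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.}, 1959(4):3--18.

\bibitem[Chopin et~al.(2025)]{chopin}
Chopin, N., Wang, H., and Gerber, M. (2025). Adaptive stratified Monte Carlo using decision trees. arXiv:2501.04842.

\bibitem[Dereich et~al.(2006)]{dmr}
Dereich, S., M\"uller-Gronbach, T., and Ritter, K. (2006). Infinite-dimensional quadrature and quantization. arXiv:math/0601240.

\bibitem[Friedgut(1998)]{friedgut}
Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35.

\bibitem[Friedgut and Kalai(1996)]{fk}
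Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. \emph{Proceedings of the American Mathematical Society}, 124:2993--3002.

\bibitem[Haber(1966)]{haber}
Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Mathematics of Computation}, 20:361--368.

\bibitem[He and Owen(2014)]{heowen}
He, Z. and Owen, A.~B. (2014). Extensible grids: uniform sampling on a space-filling curve. arXiv:1406.4549.

\bibitem[Kelman et~al.(2019)]{kklms}
Kelman, E., Kindler, G., Lifshitz, N., Minzer, D., and Safra, M. (2019). Towards a proof of the Fourier--entropy conjecture? arXiv:1911.10579.

\bibitem[Leluc et~al.(2023)]{leluc}
Leluc, R., Portier, F., Segers, J., and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

\bibitem[Montanari(2008)]{montanari}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403.

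\bibitem[Novak(1988)]{novak}
Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, Berlin.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Raghavendra and Tan(2012)]{rt}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms}, pages 373--387.

\bibitem[Sukharev(1979)]{sukharev}
Sukharev, A.~G. (1979). Optimal numerical integration formulas for some classes of functions of several variables. \emph{Soviet Mathematics Doklady}, 20:472--475.

\bibitem[Welch(1974)]{welch}
Welch, L.~R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20:397--399.

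\bibitem[Zhang and Yeung(1997)]{zy}
Zhang, Z. and Yeung, R.~W. (1997). A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Transactions on Information Theory}, 43:1982--1986.

\end{thebibliography}
\end{document}
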